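# The Minimax Regret of Chains of Causally Abstracted Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causally abstracted multi-armed bandits (CAMABs) relate decision-making problems posed at different resolutions. The quality of an abstraction is measured by its interventional consistency error and its reward discrepancy, and existing guarantees for the base problem treat the sum of the two as a bias. However, a system is often modelled at many resolutions, and each observed reward can be pushed through all of the abstractions at once. In this work, we ask how much a whole chain of abstractions is worth to an agent acting in the base model. With arbitrary reward maps, a chain is worth no more than its best single level. With order-preserving reward maps, the reward discrepancy acts as a standard deviation, and the levels can be combined. We determine the resulting minimax simple and cumulative regret up to universal constants, independent of the length of the chain. For exact abstractions of a $d$-dimensional grid of actions, the regret falls from $T^{(d+1)/(d+2)}$ to $\sqrt T$ for $d=1$, to $\sqrt{T\log T}$ for $d=2$, and to $T^{1-1/d}$ for $d\ge3$.

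## 1 Introduction

In a *causal multi-armed bandit* (CMAB), an agent repeatedly intervenes on a causal model and collects a reward [Lattimore et al., 2016]. Zennaro et al. [2024] introduced *causally abstracted MABs* (CAMABs), in which a base CMAB is related to a coarser one by a known abstraction. They measure an abstraction by its interventional consistency (IC) error $e$ and its reward discrepancy $s$, and show that the expected rewards of corresponding actions differ by at most $e+s$. Dyer et al. [2025] use this bound to discard base actions after exploring the abstract model.

A decision-maker often holds more than two models. An advertiser may model spending brackets by campaign, rounded spending by template, and exact spending by message. Each model abstracts the next, and the coarser models have fewer actions but distort the reward more. The bound $e+s$ suggests choosing the one level that best balances these effects. We ask whether an agent can do better by using several levels together, which levels it should use, and how much it can gain.

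The answer depends on whether the reward maps preserve order. Zennaro et al. [2024] consider this property and show that it does not suffice to transfer an optimal action. We find that it changes the rate of learning. Suppose that level $l$ has $K_l$ actions, IC error $e_l$ and reward discrepancy $s_l$, and that level $0$ is the trivial model. With order-preserving maps, the minimax regret over $T$ rounds is of order

$$
\min_{0=l_0<l_1<\dots<l_m}\Bigg\{T\Big(\sum_{j=0}^m e_{l_j}+s_{l_m}\Big)+\sqrt{T\sum_{j=1}^m K_{l_j}s_{l_{j-1}}^2}\Bigg\}.
$$

Every level used contributes its IC error as a bias, but only the last one contributes its reward discrepancy as a bias. No sample from an abstract model is needed to attain this rate.

**Contributions.** We define CAMAB chains (Sec. 3) and show that, under order preservation, the reward discrepancy controls a second moment (Sec. 4). We first derive a negative result for arbitrary reward maps (Sec. 5.1). We then prove the formula above, with matching upper and lower bounds, allowing some abstract models to have been solved in advance (Sec. 5.2). Finally, we obtain closed forms for a single abstraction and for exact chains (Sec. 5.3). The variance term is a sum of squares over the levels, and it improves on the sum of square roots in the best bounds we know for tree-structured bandits (Sec. 6).

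## 2 Background

In this section we recall CMABs and abstractions. We write $f\asymp g$ if $f/g$ is bounded above and below by positive universal constants.

**Causal MABs.** A CMAB consists of a structural causal model (SCM) [Pearl, 2009], a reward variable $Y$ with a finite domain in $[0,1]$, and a finite set $\mathcal A$ of interventions, called actions. Action $a$ yields an independent reward with law $P_a$ and mean $\mu_a$. We write $a^*$ for an optimal action, with ties broken by a fixed rule, and $\Delta(a)=\mu_{a^*}-\mu_a$. An agent playing $a^{(1)},\dots,a^{(T)}$ has *simple regret* $\mathbb E\,\Delta(a^{(T)})$ and *cumulative regret* $\sum_t\mathbb E\,\Delta(a^{(t)})$. The agent observes only rewards.

**Causal abstraction.** An abstraction [Rischel, 2020] maps the variables and values of one SCM onto those of another. In a CAMAB, it induces a surjective map on actions and a surjective map $\alpha$ on reward values. We write $\alpha_\#P$ for the law of $\alpha(Y)$ when $Y\sim P$. The reward map is *order-preserving* if it is nondecreasing. Any family of reward laws is realized by a two-variable SCM, treatment $\to$ outcome. We may therefore specify examples by their laws and maps.

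## 3 CAMAB chains

We now extend a CAMAB from two models to any number of them.

**Definition 3.1 (CAMAB chain).** A CAMAB chain is a sequence of CMABs $\mathcal B_L,\dots,\mathcal B_0$ with an abstraction from each $\mathcal B_l$ to $\mathcal B_{l-1}$. The base model is $\mathcal B_L$. The model $\mathcal B_0$ is trivial, with one action and reward $0$. Level $l$ has $K_l$ actions, and $2\le K_1\le\dots\le K_L$.

Composing the abstractions gives a reward map $\alpha_l$ from the base model to level $l$. It also gives nested partitions of the base actions. We write $[a]_l$ for the *cluster* of base actions having the same image as $a$ at level $l$. This image has reward law $Q_l(a)$ and mean $\nu_l(a)$ in $\mathcal B_l$.

To cover the transfer of information from abstract models, we fix a set $\mathcal S\ni0$ of *solved* levels, whose means $\nu_l$ are given to the agent. The case $\mathcal S=\{0\}$ is learning without abstract data.

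**Example 3.2.** Let the base actions be the cells of a dyadic grid in $[0,1]^d$. For $l<L$, level $l$ keeps the first $l$ binary digits of each coordinate of the action, and the first $l$ binary digits of the reward. Then $K_l=2^{dl}$. The abstractions can be exact precisely when the law of the leading $l$ digits of the reward depends only on the leading $l$ digits of the action.

One of our lower bounds uses the following condition.

**Definition 3.3 (Balance).** The action maps are *balanced* if some distribution $u$ on $\mathcal A$ satisfies $u([a]_l)\le2/(K_l+1)$ for all $a$ and $l$.

Partitions into clusters of equal size are balanced. Balanced maps also exist for every sequence $(K_l)$: start from $[0,1]$, repeatedly halve a longest interval, and let $u$ be length.

## 4 Measuring error in CAMAB chains

We measure each level against the base model. With $W_p$ denoting the Wasserstein $p$-distance, we assume known bounds on the *IC error* and the *reward discrepancy*:

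$$
\max_a W_1\big(\alpha_{l\#}P_a,\,Q_l(a)\big)\le e_l,\qquad \max_aW_2\big(P_a,\,\alpha_{l\#}P_a\big)\le s_l. \tag{1}
$$

Here $e_0=e_L=0$ and $1=s_0\ge s_1\ge\dots\ge s_L=0$. The chain is *exact* if all $e_l$ vanish.

Zennaro et al. [2024] use $W_2$ for both measures. Since $W_1\le W_2$, all our upper bounds hold under their definition, and we indicate which lower bounds do. Both distances dominate the difference of means. Hence, as in their Prop. 4.1,

$$
|\mu_a-\nu_l(a)|\le e_l+s_l. \tag{2}
$$

The reward discrepancy compares two laws, and in general it does not say that $\alpha_l(Y)$ is close to $Y$. For order-preserving maps it does.

**Lemma 4.1 (Discrepancy as a second moment).** If $\alpha_l$ is order-preserving, then $\mathbb E_{Y\sim P_a}(Y-\alpha_l(Y))^2\le s_l^2$ for every $a$.

Fix the action maps, the set $\mathcal S$, and the bounds $(e_l,s_l)$. We define minimax regret by the following game.

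1. The environment announces the reward domains, the reward maps, and the means of the solved levels.
2. The agent chooses a policy for the base model.
3. The environment chooses any chain consistent with the announcement and with (1).

We denote the cumulative and simple minimax regret by $R^\circ(T)$ and $\bar R^\circ(T)$. When the reward maps must be order-preserving, we write $R^*(T)$ and $\bar R^*(T)$.

In both cases, simple regret is at most cumulative regret divided by $T$. Indeed, an agent can follow a policy up to a uniformly random round, and repeat the action of that round thereafter.

## 5 Exploiting abstractions in CAMAB chains

We consider arbitrary reward maps first, and order-preserving maps next. All proofs are in App. A.

### 5.1 Arbitrary reward maps

A simple protocol selects one level, keeps one base action from each cluster, and runs a standard bandit algorithm. It uses only (2), and it cannot be improved.

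**Proposition 5.1 (A single level suffices).** For any action maps,

$$
\bar R^\circ(T)\asymp\frac{R^\circ(T)}T\asymp\Gamma^\circ(T):=\min_l\Big\{e_l+s_l+\mathbb 1\{l\notin\mathcal S\}\sqrt{K_l/T}\Big\}.
$$

This also holds with the IC error measured in $W_2$.

The hard instances use a map that discards the leading digits of the reward and rescales the remaining ones. This nearly preserves the law of the reward, but the abstracted reward carries no information about which action is best.

### 5.2 Order-preserving reward maps

A *sub-chain* is a sequence $J=(l_0<\dots<l_m)$ with $m\ge0$ and $l_0\in\mathcal S$. We define

$$
\beta(J)=\sum_{j=0}^me_{l_j}+s_{l_m},\qquad V(J)=\sum_{j=1}^mK_{l_j}s_{l_{j-1}}^2,\qquad \Gamma(T)=\min_J\Big\{\beta(J)+\sqrt{V(J)/T}\Big\}.
$$

**Theorem 5.2 (Minimax regret of a chain).** There is a universal constant $C$ such that, for any action maps and every $T\ge1$,

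$$
\bar R^*(T)\le R^*(T)/T\le C\,\Gamma(T).
$$

If the action maps are balanced, or if all $e_l$ vanish, then also $\bar R^*(T)\ge\Gamma(T)/576$.

We now describe the algorithm behind the upper bound. The first step removes redundant levels.

**Lemma 5.3 (Thinning).** Any sub-chain can be replaced, without increasing $\beta$ and with $V$ multiplied by at most $4$, by one satisfying $s_{l_j}>0$ for $j<m$ and $s_{l_j}\le s_{l_{j-1}}/2$ for $1\le j<m$.

Fix a thinned sub-chain with $m\ge1$, and write $\beta=\beta(J)$ and $V=V(J)$. Each base reward reveals all the increments

$$
D_j(Y)=\alpha_{l_j}(Y)-\alpha_{l_{j-1}}(Y),\qquad j=1,\dots,m.
$$

By Lem. 4.1, $D_j$ has $L^2$ norm at most $2s_{l_{j-1}}$. Up to IC errors, its mean is constant on each cluster of level $l_j$, so samples can be pooled within that cluster. With $n$ well-spread samples, the mean reward of a *fixed* action can then be estimated with noise of order $\sqrt{V/n}$.

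The difficulty is selection. An action that looks best tends to have positive errors at every level, and these can add up to $\sum_js_{l_{j-1}}\sqrt{K_{l_j}/n}$. We handle this in a Bayesian setting. Errors can align for a draw from the posterior of $a^*$ only if that posterior puts much more mass on some cluster than the sampling distribution did. A martingale inequality shows that such clusters have small total sampling mass, so the agent can afford to sample them again.

To make this precise, let $u$ be a distribution on $\mathcal A$. A *node* of depth $j\in\{1,\dots,m\}$ is a cluster $v$ of level $l_j$ with $u(v)>0$. Nodes of different depths are regarded as distinct. For an action $a$ in the support of $u$, the nodes containing $a$ form a path. Assign to them consecutive left-open intervals $I(v)$, starting from $0$ and in order of depth, with lengths

$$
|I(v)|=\frac{s_{l_{j-1}}^2}{V\,u(v)}.
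$$

The interval $I(v)$ depends only on $v$ and its ancestors. The *weight* of $v$ is

$$
\rho(v)=\sum_{i\ge0}4^{-i}\,\#\big(I(v)\cap2^{-i}\mathbb Z\big).
$$

Alg. 1 uses these weights to decide when to sample a cluster again. Their sum along a path is bounded on average, which is why the length of the chain does not enter the regret.

> **Algorithm 1: Multilevel sampling (`MLS`)**
>
> **Input:** finitely supported prior over chains, thinned sub-chain $J$
>
> **For** epochs $n=1,2,4,\dots$:
>
> 1. Let $u$ be the posterior law of $a^*$. Compute the weights $\rho(v)$, and give every node the *grade* $k(v)=0$.
> 2. For each $k\ge0$, draw nine *lists of grade $k$*, each containing $4^kn$ independent actions from $u$.
> 3. Play every unplayed entry whose action lies in a node of grade at least that of its list.
> 4. Let $p$ be the current posterior law of $a^*$.
> 5. If some node satisfies $\rho(v)p(v)>128^{k(v)+1}u(v)$, choose one and put $k'=k(v)+1$. Raise its grade and those of its descendants to at least $k'$, and return to step 3. Otherwise, end the epoch.

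Since $p(v)\le1$, grades are bounded. Each epoch therefore ends, and only finitely many lists are needed. Below, $\|X\|=(\mathbb E|X|^{3/2})^{2/3}$, where the expectation includes the prior.

**Lemma 5.4 (One epoch of `MLS`).** Condition on the history before epoch $n$. Draw $A_{\rm old}$ from $u$, and $A_{\rm new}$ from the final $p$ of the epoch, using independent randomness. Then:

(i) the expected regret incurred in the epoch is at most $55\,n\,\|\Delta(A_{\rm old})\|$;

(ii) $\|\Delta(A_{\rm new})\|\le8\beta+C_0\sqrt{V/n}$ for a universal constant $C_0$.

Summing over epochs bounds the Bayesian regret for every prior. The minimax theorem then provides one policy for all chains.

For the lower bound, we linearize the square root in $\Gamma$, which turns the choice of $J$ into a shortest-path problem on the levels. The shortest-path distances prescribe how much signal to place in each binary digit of the reward, and how much of it the IC errors can hide.

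### 5.3 Single abstractions and exact chains

For the original two-model setting, we obtain a complete answer in the original error measures.

**Corollary 5.5 (One abstraction).** Consider a CAMAB with $K$ base actions, $K'\ge2$ abstract actions, any action map, and $T\ge K$. Let $e$ and $s$ bound the IC error and the reward discrepancy, both in $W_2$. Then

$$
R^*(T)\asymp\min\big\{\sqrt{KT},\ \sqrt{K'T}+eT+s\sqrt{KT}\big\},
$$

$$
R^\circ(T)\asymp\min\big\{\sqrt{KT},\ \sqrt{K'T}+eT+sT\big\}.
$$

If the abstract model is solved, the term $\sqrt{K'T}$ disappears from both formulas.

For example, take $K'=2$, $e=0$, $s=K^{-1/2}$ and $T=K^2$. Any guarantee that uses only $e+s$ is of order at least $K^{3/2}$, which is the regret without an abstraction. With an order-preserving map, the minimax regret is of order $K$.

For exact chains, the minimum over sub-chains can be evaluated. Let

$$
s(k)=\min\{s_l:\ l\in\mathcal S\text{ or }K_l\le k\}
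$$

be the least discrepancy available with at most $k$ unknown abstract actions.

**Corollary 5.6 (Exact chains).** If all $e_l$ vanish then, for any action maps,

$$
R^*(T)\asymp\sqrt{T\sum_{k=1}^Ts(k)^2}.
$$

**Example 5.7.** Take the action maps of Ex. 3.2, with $\mathcal S=\{0\}$, $e_l=0$, $s_l=2^{-l}$ for $l<L$, and $2\le T<K_L$. Then $s(k)\asymp k^{-1/d}$ for $k\le T$. Up to constants depending on $d$, the minimax regret is as follows.

| Reward maps | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Arbitrary | $T^{2/3}$ | $T^{3/4}$ | $T^{(d+1)/(d+2)}$ |
| Order-preserving | $\sqrt T$ | $\sqrt{T\log T}$ | $T^{1-1/d}$ |

## 6 Related work

Zennaro et al. [2024] introduced CAMABs and the two error measures used here, and studied transfer from the base to the abstract model. Dyer et al. [2025] study the opposite direction, which is ours. Their AT-UCB algorithm eliminates abstract actions whose gap exceeds $2(e+s)$, and has a gap-dependent regret bound. Both works consider one abstraction, and neither gives a minimax lower bound.

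Constraints on means such as (2) also underlie Lipschitz bandits [Kleinberg et al., 2019] and multi-fidelity bandits [Kandasamy et al., 2016]. The first row of Ex. 5.7 is the Lipschitz rate. Subtracting a correlated observation with known mean is the method of control variates, studied for bandits by Verma and Hanawal [2021]. Telescoping over resolutions is the idea of multilevel Monte Carlo [Giles, 2008].

The closest regret bounds concern nested bandits [Martin et al., 2022]. There, an action is a path in a tree with $K_j$ nodes at depth $j$, and the agent observes a loss in $[0,r_j]$ at each node of its path. Martin et al. use importance-weighted estimates at each node, as we do. Eldowa et al. [2026] sharpen their bound to

$$
O\Big(\sqrt T\sum_jr_j\sqrt{K_j}\Big).
$$

They also show that similarity of losses cannot in general be exploited with ordinary bandit feedback, and they exploit it by playing two or more actions per round. An order-preserving chain supplies path feedback from a single reward.

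With $r_j$ of order $s_{l_{j-1}}$, our variance term is $\sqrt{T\sum_jr_j^2K_j}$. This is never larger in order, and it can be smaller by the square root of the depth. For $d=2$ in Ex. 5.7, the earlier expression gives $\sqrt T\log T$, whereas the true rate is $\sqrt{T\log T}$. We also need only second moments of the increments, and we allow inexact levels. On the other hand, the algorithms for nested bandits are efficient and tolerate adversarial losses.

Our proofs use several known tools. We pass from Bayesian to minimax regret as in Bubeck et al. [2015], and use the exchangeability of $a^*$ and a posterior draw as in Russo and Van Roy [2014]. Medians of means were used for bandits by Bubeck et al. [2013]. The dyadic decomposition of partial sums is that of the classical Rademacher–Menshov inequality. The lower bounds use the change of measure of Auer et al. [2002] and, for exact chains, an optimal design in the manner of Kiefer and Wolfowitz [1960].

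## 7 Conclusion

We have determined what a chain of causal abstractions is worth to an agent acting in the base model. Specifically: (i) with arbitrary reward maps, the best single level is minimax optimal (Prop. 5.1); (ii) with order-preserving maps, the levels combine, and a minimum over sub-chains gives the regret up to universal constants (Thm. 5.2); (iii) the IC error and the reward discrepancy have different costs even for one abstraction (Cor. 5.5). When abstractions are designed for decision-making, it can therefore pay to accept a much larger reward discrepancy in return for a smaller IC error.

The results have three limitations. The worst-case policy comes from the minimax theorem, with a large constant, and we do not claim that it is efficiently computable. The bounds $(e_l,s_l)$ must be known. Finally, for inexact chains with several abstract levels, our lower bound uses balanced action maps and the $W_1$ form of the IC error; under the stronger $W_2$ assumption, the upper bound may not be tight for such chains.

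## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Let $q$ be the quantile function of $P_a$. Since $\alpha_l$ is nondecreasing, $\alpha_l\circ q$ is the quantile function of $\alpha_{l\#}P_a$. On the real line, $W_2$ is the $L^2(0,1)$ distance between quantile functions. Hence

$$
\mathbb E(Y-\alpha_l(Y))^2=\int_0^1(q-\alpha_l\circ q)^2=W_2(P_a,\alpha_{l\#}P_a)^2\le s_l^2.\qquad\blacksquare
$$

### A.2 Proof of Lemma 5.3

If $J$ contains a level with discrepancy zero, end $J$ at the first such level. This increases neither $\beta$ nor $V$.

Now keep $l_0$. After keeping a level $l$ other than the last, keep the first later level $l'$ of $J$ with $s_{l'}\le s_l/2$, or the last level of $J$ if there is none. The result has the required properties. It retains the last level, so $\beta$ does not increase.

The predecessor $l''$ of $l'$ in $J$ satisfies $s_{l''}\ge s_l/2$. Thus the new term $K_{l'}s_l^2$ is at most four times the old term $K_{l'}s_{l''}^2$. $\blacksquare$

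### A.3 Proof of Lemma 5.4

We first relate the gap of a posterior draw to estimation error.

**Lemma A.1 (Gap of a posterior draw).** Let $A$ be drawn from the posterior law of $a^*$, and let $(\hat\mu_a)$ be any function of the history. Then

$$
\|\Delta(A)\|\le2\|\hat\mu_{a^*}-\mu_{a^*}\|+2\|\hat\mu_A-\mu_A\|.
$$

*Proof.* Put $H=\hat\mu_{a^*}-\hat\mu_A$ and $E=|\hat\mu_{a^*}-\mu_{a^*}|+|\hat\mu_A-\mu_A|$, so that $|\Delta(A)-H|\le E$. Since $\Delta(A)\ge0$, the negative part of $H$ satisfies $H_-\le E$.

Given the history, $a^*$ and $A$ are independent with the same law, so $H$ is symmetric. Hence $\|H_+\|=\|H_-\|\le\|E\|$. The claim follows from $\Delta(A)\le H_++E$. $\blacksquare$

Throughout the proof of Lem. 5.4, actions belong to the support of $u$. Let $(0,t(a)]$ be the union of the intervals on the path of $a$. Then

$$
\mathbb E_{a\sim u}\,t(a)=\sum_vu(v)|I(v)|\le1,\qquad \sum_{v\ni a}\rho(v)=\sum_{i\ge0}4^{-i}\lfloor2^it(a)\rfloor\le2t(a). \tag{3}
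$$

**Part (i).** Consider an entry $a$ of a list of grade $k\ge1$. It is played only if, at some time, a node $v\ni a$ satisfies $p(v)>128^ku(v)/\rho(v)$.

The lists are independent of the unknown chain. Given the lists, $p(v)$ is therefore a nonnegative martingale starting at $u(v)$. By Doob's maximal inequality, it crosses this threshold with probability at most $128^{-k}\rho(v)$.

Sum over $v\ni a$, average over the lists, and apply (3). The entry is played with probability at most $2\cdot128^{-k}$. This bound is trivially true for $k=0$ as well.

By Hölder's inequality, the expected regret of the entry is at most $\|\Delta(A_{\rm old})\|(2\cdot128^{-k})^{1/3}$. The claim follows from

$$
\sum_{k\ge0}9\cdot4^kn\,(2\cdot128^{-k})^{1/3}=9\cdot2^{1/3}n\sum_{k\ge0}2^{-k/3}\le55n.
$$

**Part (ii).** We construct an estimate to which Lem. A.1 applies. Attach a reward to every entry of every list in advance, whether or not the entry is played. Given the chain, these action–reward pairs are independent and identically distributed.

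*Step 1: bias.* For a node $v$ of depth $j$, let $\theta(v)$ be the mean of $D_j(Y)$ when the action is drawn from $u(\cdot\mid v)$. For any $a\in v$, the IC bounds and the nesting of the clusters give

$$
\big|\theta(v)-\big(\nu_{l_j}(a)-\nu_{l_{j-1}}(a)\big)\big|\le e_{l_j}+e_{l_{j-1}}.
$$

Put $\bar\mu_a=\nu_{l_0}(a)+\sum_{v\ni a}\theta(v)$. Telescoping, and applying (2) at level $l_m$, yields

$$
|\bar\mu_a-\mu_a|\le2\beta. \tag{4}
$$

*Step 2: estimates on blocks.* A dyadic interval has the form $B=(z2^{-i},(z+1)2^{-i}]$, with integers $z\ge0$ and $i\in\mathbb Z$. A *block* is a pair $(B,w)$ in which $I(w)$ contains the right endpoint of $B$.

Let $v_1,\dots,v_h=w$ be the path to $w$, and put

$$
c_j=\frac{|B\cap I(v_j)|}{|I(v_j)|}\in[0,1],\qquad\theta(B,w)=\sum_{j\le h}c_j\theta(v_j).
$$

Given the chain, an entry $(a,Y)$ provides the unbiased estimate

$$
X=\sum_{j\le h}c_j\frac{\mathbb 1\{a\in v_j\}}{u(v_j)}D_j(Y)
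$$

of $\theta(B,w)$. For $j\le j'$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\big[\mathbb 1\{a\in v_{j'}\}|D_jD_{j'}|\big]\le4u(v_{j'})s_{l_{j-1}}s_{l_{j'-1}}.
$$

Thinning gives $\sum_{j'>j}s_{l_{j'-1}}\le s_{l_{j-1}}$. Therefore

$$
\mathbb EX^2\le\sum_jc_j\frac{4s_{l_{j-1}}}{u(v_j)}\Big(s_{l_{j-1}}+2\sum_{j'>j}s_{l_{j'-1}}\Big)\le12V\sum_jc_j|I(v_j)|=12V|B|.
$$

Average $X$ over each of the nine lists of grade $k$. Let $\hat\theta_k(B,w)$ be the median of the nine averages, and let $\xi_k(B,w)=\hat\theta_k(B,w)-\theta(B,w)$. If $|B|=2^{-i}$, each average has standard deviation at most

$$
\tau_{k,i}=2^{-k-i/2}\sqrt{12V/n}.
$$

A deviation of the median requires five of the averages to deviate. By Chebyshev's inequality, $\mathbb P(|\xi_k|>z\tau_{k,i})\le\binom95z^{-10}$. Hence, given the chain,

$$
\mathbb E\,\xi_k(B,w)^8\le\tau_{k,i}^8\int_0^\infty8z^7\min\{1,126z^{-10}\}\,dz\le\tau_{k,i}^8\big(1.6^8+504\cdot1.6^{-2}\big)\le(2\tau_{k,i})^8. \tag{5}
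$$

*Step 3: estimates on paths.* From now on, grades and $p$ take their values at the end of the epoch. Grades are nondecreasing along each path. For an action $a$, the union of $I(v)$ over nodes $v\ni a$ of grade $k$ is therefore an interval, possibly empty.

Let $\mathcal D_k(a)$ be the family of maximal dyadic intervals contained in this union. These intervals are disjoint and cover it up to a null set. At most two have any given length: among three of the same length, the middle one would have its dyadic parent inside the union.

For $B\subseteq(0,t(a)]$, let $w_B(a)$ be the node on the path of $a$ whose interval contains the right endpoint of $B$. Define

$$
\hat\mu_a=\nu_{l_0}(a)+\sum_k\sum_{B\in\mathcal D_k(a)}\hat\theta_k(B,w_B(a)).
$$

The series converges absolutely, because each term is bounded by a fixed multiple of $|B|$. A term of grade $k$ uses only entries of grade $k$ whose actions lie in nodes of grade $k$. All these entries have been played, so $\hat\mu_a$ is a function of the history.

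Replacing each $\hat\theta_k$ by $\theta$ gives exactly $\bar\mu_a$. Consequently,

$$
|\hat\mu_a-\bar\mu_a|\le2\sum_{k\ge0}\sum_{i\in\mathbb Z}M_{k,i}(a), \tag{6}
$$

where $M_{k,i}(a)$ is the largest value of $|\xi_k(B,w_B(a))|$ over $B\in\mathcal D_k(a)$ of length $2^{-i}$. It is zero if there is no such $B$.

*Step 4: selection.* Write $i_+=\max\{i,0\}$. For a block $(B,w)$ with $|B|=2^{-i}$, the right endpoint of $B$ lies in $2^{-i_+}\mathbb Z$, so $\rho(w)\ge4^{-i_+}$. The stopping rule of the epoch thus gives the deterministic bound

$$
p(w)\,\mathbb 1\{k(w)=k\}\le128^{k+1}4^{i_+}u(w). \tag{7}
$$

By (3), we also have

$$
\sum_{(B,w):\,|B|=2^{-i}}u(w)=\mathbb E_{a\sim u}\lfloor2^it(a)\rfloor\le2^i. \tag{8}
$$

Given the chain, the lists and all attached rewards, $A_{\rm new}$ has law $p$. Combining (5), (7) and (8),

$$
\mathbb E\,M_{k,i}(A_{\rm new})^8\le\sum_{(B,w):\,|B|=2^{-i}}\mathbb E\big[p(w)\mathbb 1\{k(w)=k\}\,\xi_k(B,w)^8\big]\le128^{k+1}4^{i_+}2^i(2\tau_{k,i})^8. \tag{9}
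$$

The same final bound holds for $a^*$. Indeed, $a^*$ is determined by the chain and has law $u$, so (5) gives $\mathbb E[\mathbb 1\{a^*\in w\}\xi_k(B,w)^8]\le u(w)(2\tau_{k,i})^8$.

*Step 5: summation.* Let $Z$ be $a^*$ or $A_{\rm new}$. Both have marginal law $u$. For $i\ge0$, taking the eighth root of (9) gives

$$
\|M_{k,i}(Z)\|\le4\sqrt{12V/n}\;2^{-k/8}\,2^{-i/8}.
$$

For $i<0$, the variable $M_{k,i}(Z)$ vanishes unless $t(Z)\ge2^{-i}$. By (3), this event has probability at most $2^i$. Hölder's inequality gives

$$
\|M_{k,i}(Z)\|\le2^{i(2/3-1/8)}\big(\mathbb EM_{k,i}(Z)^8\big)^{1/8}\le4\sqrt{12V/n}\;2^{-k/8}\,2^{i/6}.
$$

These bounds are summable over $k\ge0$ and $i\in\mathbb Z$. By (4) and (6), $\|\hat\mu_Z-\mu_Z\|\le2\beta+C_1\sqrt{V/n}$ for a universal $C_1$. Lem. A.1 completes the proof. $\blacksquare$

### A.4 Proof of Theorem 5.2: upper bound

Take a sub-chain attaining $\Gamma(T)$ and thin it, so that $\beta+\sqrt{V/T}\le2\Gamma(T)$. If $m=0$, always play an action maximizing $\nu_{l_0}$. By (2), its gap is at most $2\beta$.

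Otherwise, fix a finitely supported prior and run `MLS`. Let $G_n$ be the unconditional norm $\|\Delta(A)\|$ of a posterior draw at the start of epoch $n$. Lem. A.1 with $\hat\mu=\nu_{l_0}$ gives

$$
G_1\le4(e_{l_0}+s_{l_0})\le4(\beta+\sqrt V).
$$

For $n\ge2$, Lem. 5.4(ii) gives $G_n\le8\beta+C_0\sqrt{2V/n}$.

Epoch $n$ lasts at least $9n$ rounds, so the first $T$ rounds lie in epochs with $n\le T$. By Lem. 5.4(i) and Jensen's inequality, their Bayesian regret is at most

$$
\sum_{n=1,2,4,\dots;\ n\le T}55\,nG_n\le C_2\big(\beta T+\sqrt{VT}\big)\le2C_2T\,\Gamma(T),
$$

with $C_2$ universal.

The reward domain and the horizon are finite, so there are finitely many deterministic policies. Each admissible chain gives a vector of regrets indexed by these policies. Let $\mathcal Z$ be the convex hull of these vectors; its points correspond to finitely supported priors.

We use the minimax theorem in the following form [Sion, 1958]: for a compact convex set $\mathcal Q$ and a convex set $\mathcal Z$ in Euclidean space,

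$$
\min_{q\in\mathcal Q}\sup_{z\in\mathcal Z}\langle q,z\rangle=\sup_{z\in\mathcal Z}\min_{q\in\mathcal Q}\langle q,z\rangle.
$$

Take $\mathcal Q$ to be the simplex of mixtures of deterministic policies. We obtain one policy with regret at most $2C_2T\,\Gamma(T)$ on every admissible chain. $\blacksquare$

### A.5 Proof of Theorem 5.2: lower bound

All our lower bounds use the following standard argument.

**Lemma A.2 (Change of measure).** Let $(P^0_a)$ be a bandit. Let $(P^x_a)$ be a family of bandits, indexed by a random $x$, with gaps $\Delta_x(a)\in[0,G]$. Suppose that, for every $a$,

$$
\mathbb E_x\Delta_x(a)\ge G/3,\qquad\mathbb E_x\mathrm{KL}(P_a^0\,\|\,P^x_a)\le\frac1{18T}.
$$

Then every policy has simple regret at least $G/6$ for some $x$.

*Proof.* By the chain rule, the divergence between the laws of the history under $P^0$ and $P^x$ is at most $1/18$ on average over $x$. By the inequalities of Pinsker and Jensen, their total variation distance is at most $1/6$ on average. Under $P^0$, the average of $\Delta_x(a^{(T)})$ is at least $G/3$. Under $P^x$, it is therefore at least $G/3-G/6$. $\blacksquare$

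We also use, for $|\varepsilon|\le1/4$,

$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\varepsilon)\big)=-\tfrac12\log(1-4\varepsilon^2)\le4\varepsilon^2. \tag{10}
$$

**Shortest paths.** Write $\Gamma=\Gamma(T)$. The sub-chain $(0)$ shows that $\Gamma\le1$, and we may assume $\Gamma>0$. Define

$$
\phi(l)=\min_{J\text{ ending at }l}\Big\{\sum_je_{l_j}+\frac{V(J)}{T\Gamma}\Big\}.
$$

We have $\phi(0)=0$, and $\phi(l)\le e_l$ for $l\in\mathcal S$. The inequality $\sqrt{V/T}\le\Gamma/4+V/(T\Gamma)$ gives the first bound below, and extending a sub-chain gives the second:

$$
\phi(l)+s_l\ge\frac{3\Gamma}4,\qquad\phi(l)-e_l\le\phi(l')+\frac{K_ls_{l'}^2}{T\Gamma}\quad(l'<l). \tag{11}
$$

**Reward maps.** Let $N$ be the least integer with $2^{1-N}\le\Gamma/4$, so that $2^N<16/\Gamma$. The reward is $Y=\sum_{b=1}^N2^{-b}Z_b$, with independent binary digits $Z_b$.

Let $n_l$ be the least $b\in\{0,\dots,N\}$ with $2^{-b}\le s_l$, or $N$ if there is none. The map $\alpha_l$ keeps the first $n_l$ digits. Since $0=n_0\le\dots\le n_L=N$, these maps form a chain. They preserve order and satisfy $|Y-\alpha_l(Y)|\le s_l$. By the definition of $n_l$ and by (11),

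$$
n_l\ge b\ \Rightarrow\ s_l<2^{1-b},\qquad\qquad n_l=N\ \Rightarrow\ \phi(l)>\Gamma/2. \tag{12}
$$

Under $P^0$, all digits are fair. Put $\gamma=1/48$. For a planted action $x$, we will choose shifts $d_x(b,a)\ge0$ with $\sum_bd_x(b,a)\le\Gamma/2$, with equality at $a=x$. Under $P^x_a$, set

$$
\mathbb P(Z_b=1)=\tfrac12+\gamma2^bd_x(b,a).
$$

The perturbation is at most $1/6$. With $G=\gamma\Gamma/2$, we have

$$
\Delta_x(a)=G-\gamma\sum_bd_x(b,a),\qquad\mathrm{KL}(P_a^0\,\|\,P^x_a)\le4\gamma^2\sum_b4^bd_x(b,a)^2. \tag{13}
$$

Since $G/6=\Gamma/576$, it remains to choose shifts that give admissible chains and satisfy Lem. A.2. The solved models must not depend on $x$.

**Case 1: balanced action maps.** For $0\le b\le N$ and $0\le h\le L$, define

$$
F(b)=\min\big(\{\Gamma/2\}\cup\{\phi(l):n_l\ge b\}\big),\qquad\psi(h)=\max_{l\le h}\{F(n_l)-e_l\}.
$$

Both functions are nondecreasing. They satisfy $F(0)=\psi(0)=0$ and, by (12), $F(N)=\psi(L)=\Gamma/2$.

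Let $h=h(x,a)$ be the largest level with $[a]_h=[x]_h$. Set

$$
d_x(b,a)=\min\{F(b),\psi(h)\}-\min\{F(b-1),\psi(h)\}.
$$

Then $\sum_bd_x(b,a)=\psi(h)$, and

$$
0\le d_x(b,a)\le d_x(b,x)=f_b:=F(b)-F(b-1).
$$

*Admissibility.* If two laws have their digit probabilities ordered in the same direction, they admit a monotone coupling. Their $W_1$ distance then equals the difference of their means.

- At a solved level, give every abstract action the law of $n_l$ fair digits. The IC error is at most $\gamma F(n_l)\le\gamma\phi(l)\le e_l$.
- At an unsolved level, give the cluster $[x]_l$ the law $\alpha_{l\#}P^x_x$. An action in this cluster has $h\ge l$, so $\psi(h)\ge F(n_l)-e_l$. Its error is $\gamma(F(n_l)-\psi(h))_+\le e_l$.
- On any other cluster of an unsolved level, $h(x,a)$ is constant. The common pushforward law gives error zero.

*Size of the shifts.* We claim that

$$
d_x(b,a)\le\min\{f_b,\ \kappa_bK_h\},\qquad\kappa_b=\frac{16\cdot4^{-b}}{T\Gamma}. \tag{14}
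$$

This is clear if $f_b=0$. Otherwise $F(b-1)<\Gamma/2$, so $F(b-1)=\phi(l')$ for some $l'$ with $n_{l'}\ge b-1$. By (12), $s_{l'}<2^{2-b}$.

For $l\le l'$, we have $F(n_l)\le\phi(l')$. For $l'<l\le h$, (11) gives

$$
F(n_l)-e_l\le\phi(l)-e_l\le\phi(l')+\kappa_bK_h.
$$

Thus $\psi(h)\le F(b-1)+\kappa_bK_h$, which proves (14).

*Information.* Draw $x$ from the distribution in Def. 3.3, and fix $a$. Then $\mathbb P(h\ge l)\le2/(K_l+1)$, so $\mathbb P(K_h>z)\le2/z$ for all $z>0$. By (14),

$$
\mathbb E_xd_x(b,a)^2\le\int_0^{f_b}2z\,\mathbb P(\kappa_bK_h>z)\,dz\le4\kappa_bf_b.
$$

Substituting into (13), and using $\sum_bf_b=\Gamma/2$, gives

$$
\mathbb E_x\mathrm{KL}(P_a^0\,\|\,P^x_a)\le\frac{256\gamma^2}{T\Gamma}\sum_bf_b=\frac1{18T}.
$$

Finally, $K_1\ge2$ implies $\mathbb P(h=0)\ge1/3$, and $h=0$ implies $\Delta_x(a)=G$. Lem. A.2 applies.

**Case 2: exact chains with arbitrary action maps.** Let $l^\circ=\max\mathcal S$. Since $\phi(l^\circ)=0$, (12) gives $n_{l^\circ}<N$. We shift only the digits $n_{l^\circ}<b\le N$, and all sums below run over these digits.

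Let $\lambda(b)=\min\{l:n_l\ge b\}$, which exceeds $l^\circ$, and put

$$
W=\sum_b4^{-b}K_{\lambda(b)}.
$$

Consider the sub-chain consisting of $l^\circ$ and the distinct values of $\lambda(b)$. If $b$ is the first digit assigned to one of these levels, the preceding level keeps $b-1$ digits. By (12), this sub-chain has $V\le16W$. It ends at a level keeping $N$ digits, so (12) also gives $16W/(T\Gamma)\ge\Gamma/2$. Hence $W\ge T\Gamma^2/32$.

Let $u$ be a distribution on $\mathcal A$ maximizing

$$
\sum_b4^{-b}\sum_{v\text{ cluster of level }\lambda(b)}\log u(v).
$$

All these clusters have positive mass at the maximum. The partial derivative in $u(a)$ is

$$
g(a)=\sum_b\frac{4^{-b}}{u([a]_{\lambda(b)})},
$$

and $\sum_au(a)g(a)=W$. The optimality conditions therefore give $g(a)\le W$, with equality on the support of $u$.

Draw $x\sim u$, and set

$$
d_x(b,a)=\frac{\Gamma}{2W}\cdot\frac{4^{-b}}{u([x]_{\lambda(b)})}\,\mathbb 1\{a\in[x]_{\lambda(b)}\}.
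$$

The shifts sum to at most $\Gamma/2$, with equality at $a=x$. A level keeping digit $b$ is at least $\lambda(b)$, so its pushforward law is constant on each of its clusters. This defines an exact chain. The solved levels keep only fair digits, so they do not depend on $x$.

For fixed $a$, (13) gives

$$
\mathbb E_x\mathrm{KL}(P^0_a\,\|\,P^x_a)\le\frac{\gamma^2\Gamma^2g(a)}{W^2}\le\frac{32\gamma^2}T\le\frac1{18T}.
$$

Since $K_{\lambda(b)}\ge2$,

$$
\mathbb E_x\sum_bd_x(b,a)=\frac\Gamma{2W}\sum_b4^{-b}\le\frac\Gamma4.
$$

Thus $\mathbb E_x\Delta_x(a)\ge G/2$, and Lem. A.2 applies again. $\blacksquare$

### A.6 Proof of Proposition 5.1

*Upper bound.* Fix a level $l$, and keep one base action from each cluster. By (2), the best retained action has gap at most $2(e_l+s_l)$. If $l$ is solved, an action maximizing $\nu_l$ has the same guarantee. Otherwise, run MOSS on the retained actions. For rewards in $[0,1]$, its regret against the best of $K_l$ actions is $O(\sqrt{K_lT})$ [Audibert and Bubeck, 2009].

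*Lower bound.* Write $\Gamma^\circ=\Gamma^\circ(T)\le1$, and assume that it is positive. Let $l^*$ be the first level with both $e_l<\Gamma^\circ/4$ and $s_l<\Gamma^\circ/4$. Any level with these properties is unsolved and has $K_l\ge T(\Gamma^\circ)^2/4$.

Put $\varepsilon=\Gamma^\circ/18$, and take an even integer $M\ge1/\varepsilon$. Let

$$
Y=I/M+U/M^2,
$$

where $I,U\in\{0,\dots,M-1\}$ are independent and $U$ is uniform. Under $P^\delta$, the variable $I$ lies in the upper half of its range with probability $1/2+\delta$, and is uniform within each half.

The law $P^0$ is uniform on a grid of spacing $M^{-2}$. Its distribution function differs from that of $P^\varepsilon$ by at most $\varepsilon$. Their quantile functions thus differ by at most $\varepsilon+M^{-2}$, so $W_2(P^\varepsilon,P^0)\le2\varepsilon$.

The map $Y\mapsto U/M$ sends both laws to the uniform law on $\{0,1/M,\dots,1-1/M\}$. That law is within $1/M$ of $P^0$ in $W_2$. The reward discrepancy of this map is therefore at most $3\varepsilon\le\Gamma^\circ/4$.

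Choose a cluster of level $l^*$ uniformly at random. Give its actions the law $P^\varepsilon$, and all other actions the law $P^0$. Define the levels $l\ge1$ as follows.

- If $s_l\ge\Gamma^\circ/4$, use the reward map $Y\mapsto U/M$ and the uniform abstract law. These levels form an initial segment and are exact.
- Otherwise, use the identity reward map. If $l<l^*$ or $l\in\mathcal S$, then $e_l\ge\Gamma^\circ/4$, and we may give every abstract action the law $P^0$. At the remaining levels, the base law is constant on clusters, and we use that law.

The chain is admissible in $W_2$, and its solved models do not depend on the chosen cluster.

The gaps lie in $\{0,G\}$ with $G=\varepsilon/2$. Each action has average gap at least $G/2$. By (10), its average divergence is at most $4\varepsilon^2/K_{l^*}\le1/(18T)$. Lem. A.2 gives simple regret at least $\Gamma^\circ/216$. $\blacksquare$

### A.7 Proof of Corollary 5.5

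Here $L=2$. The formula for $R^\circ$ is Prop. 5.1.

For the upper bound on $R^*$, apply Thm. 5.2 to the sub-chains $(0,2)$ and $(0,1,2)$. If the abstract model is solved, use $(1,2)$ in place of $(0,1,2)$.

For the lower bound, first restrict the environment to exact abstractions. Since $K\le T$, Thm. 5.2 gives regret of order at least

$$
\min\{\sqrt{KT},\ \sqrt{K'T}+s\sqrt{KT}\},
$$

without $\sqrt{K'T}$ in the solved case.

Next, apply the construction of App. A.6 with $s_1=0$. Its reward map is the identity, which preserves order. It gives regret of order at least $\min\{\sqrt{KT},eT\}$.

The larger of these two bounds is of the claimed order, because $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative $x,y,z$. $\blacksquare$

### A.8 Proof of Corollary 5.6

Let $\Sigma=\sum_{k=1}^Ts(k)^2$. By Thm. 5.2, it suffices to show that $\Gamma(T)\asymp\sqrt{\Sigma/T}$.

Fix any sub-chain $J$. Given $k$, let $j\ge1$ be the first index with $K_{l_j}>k$. Then $s(k)\le s_{l_{j-1}}$, and fewer than $K_{l_j}$ values of $k$ have this index. If there is no such index, then $s(k)\le s_{l_m}$. Hence $\Sigma\le V(J)+Ts_{l_m}^2$, which gives $\Gamma(T)\ge\sqrt{\Sigma/T}$.

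Conversely, put $r=\lfloor\log_2T\rfloor$. For $0\le j\le r$, let $l_j$ be the largest level that is solved or has at most $2^j$ actions. Then $l_0$ is solved and $s_{l_j}=s(2^j)$. If $l_j\ne l_{j-1}$, then $K_{l_j}\le2^j$. Delete repetitions to obtain a sub-chain $J$. Since $s(k)$ is nonincreasing,

$$
V(J)\le\sum_{j=1}^r2^js(2^{j-1})^2\le4\Sigma,\qquad\beta(J)^2=s(2^r)^2\le\frac{2\Sigma}T.
$$

Thus $\Gamma(T)\le(2+\sqrt2)\sqrt{\Sigma/T}$. $\blacksquare$
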